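# Testing two-sample homogeneity with callback data when resistance is not stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard corrections for nonignorable nonresponse with callback data assume that the outcome affects the odds of response in the same way at different contact attempts. We show that two populations can be compared without this assumption. One population's response mechanism is left unspecified, and the odds ratio of response between the populations may be any function of the outcome that does not change over attempts. Three attempts then identify the density ratio, even when neither distribution is identified; two attempts do not. For mechanisms of bounded variation, a linear programme yields an empirical likelihood ratio test with a chi-square limit at every null distribution. A rank test has finite-sample validity and attains the optimal root-$n$ separation rate with no identification condition. With four attempts and rank conditions, identification and root-$n$ testing extend to a model that strictly contains the usual common-slope model.

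**Keywords:** Callback data; Density ratio; Empirical likelihood; Nonignorable nonresponse; Stableness of resistance

## 1. Introduction

When response to a survey depends on the outcome, the respondents from two identical populations can look different. Wang, Yu, Wang and Li [1] addressed this problem with callback data, which record the attempt at which each unit responds. They combined the callback model of Alho [2] with a density ratio model (DRM) [3] and derived a Wilks theorem for an empirical likelihood ratio (ELR) test of homogeneity. They left open what can be done when the callback model is wrong.

The central restriction in that model is *stableness of resistance*: the outcome has the same effect on the log-odds of response at different attempts. It underlies the parametric methods of [2,4–7]. Miao et al. [8] proved that stableness over two attempts gives nonparametric identification, and noted that it is then untestable. It is also retained, in various forms, in [9,10]. Yet it is a strong requirement. Early attempts may mostly miss people who are away at work, while later attempts may mostly meet refusals, and income need not affect the two alike. Behaghel et al. [11] avoid stableness through a latent ordering of reluctance, but obtain bounds for a subpopulation of respondents.

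In this paper, we use the second sample in place of stableness. The effect of the outcome may change arbitrarily from one attempt to the next, provided that it changes in the same way in both populations. This is a parallel-trends condition, with attempts in the role of time. It does not make the population label an instrument, since the label may affect both the outcome and the response.

Our contributions are threefold. First, three attempts identify the density ratio under this condition alone, and three are necessary. Second, we give tests that work whether or not the two distributions are identified. One has a Wilks limit. The other is valid in finite samples and minimax rate optimal. Third, with four attempts we allow each population its own attempt intercepts. The resulting model contains that of [1], and we show that, for a continuous outcome and distinct nonzero absolute slopes, the distributions in [1] remain identified when stableness is dropped.

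That two groups removed at different rates can reveal an unobserved remainder is an old idea. It appears in proportional hazards regression for right-truncated data [12] and in change-in-ratio estimation [13]. Such arguments break down as the rates become equal. That case matters for testing, because two response mechanisms may coincide or cross. Our main finding is that the density ratio stays stable there. Inference on identified linear functionals of unidentified functions is studied in [14]; the comparison needed here is nonlinear in the unknown functions. We also borrow sample splitting with orthogonal scores [15] and fitting under multiresolution constraints [16].

Section 2 gives the model, the identification theorem and the tests. Section 3 describes the computation. Section 4 treats population-specific intercepts, and Section 5 concludes. All proofs are in the supplementary material at the end.

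## 2. Problem Setup and Proposed Testing Procedure

### 2.1. Problem setup

Let $Y_{i1},\ldots,Y_{iN_i}$, $i=0,1$, be independent random samples from distributions $F_i$ on $\mathbb R$, and put $n=\min(N_0,N_1)$. We wish to test $H_0:F_0=F_1$. Let $D_{ij}=k$ if the unit responds at attempt $k\le m$. Otherwise $D_{ij}=m+1$ and $Y_{ij}$ is unobserved. Any attempts after the $m$th are ignored. Define
$$
\pi_{ik}(y)=\Pr(D_{ij}=k\mid Y_{ij}=y,D_{ij}\ge k)\in(0,1),
$$
$$
\omega_{ik}=\frac{1-\pi_{ik}}{\pi_{ik}},\qquad S_{ik}=\prod_{l\le k}(1-\pi_{il}),\qquad P_{ik}=\frac1{S_{ik}},\qquad \rho_{ik}=S_{i,k-1}\pi_{ik},
$$
with $S_{i0}=1$. Write $h\nu$ for the measure with density $h$ relative to $\nu$. The law of the data is determined by the measures $G_{ik}=\rho_{ik}F_i$, $k\le m$.

With a scalar basis function, the callback model of [1] is
$$
\operatorname{logit}\pi_{ik}(y)=\alpha_{ik}+\beta_i r(y). \tag{1}
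$$
We instead take $m=3$ and assume the *stable contrast model*
$$
\omega_{0k}(y)/\omega_{1k}(y)=\gamma(y),\qquad k=1,2,3, \tag{2}
$$
where $\gamma>0$ is unknown. Equivalently, $\operatorname{logit}\pi_{ik}(y)=\Gamma_i(y)+\Delta_k(y)$ with all five functions unspecified. Model (2) places no restriction on either population taken alone. We index its mechanisms by $\vartheta=(\omega_{01},\omega_{02},\omega_{03},\gamma)$.

The DRM states that
$$
dF_1(y)=\exp\{\boldsymbol\theta^\top\boldsymbol Q(y)\}\,dF_0(y), \tag{3}
$$
where $\boldsymbol Q=(1,\boldsymbol q^\top)^\top$ has dimension $q+1$. We assume (3) only where stated, and we always take the components of $\boldsymbol Q$ to be of bounded variation.

### 2.2. Identification

**Theorem 1.** *Suppose that $(F_0,F_1,\vartheta)$ and $(\tilde F_0,\tilde F_1,\tilde\vartheta)$ satisfy (2) and generate the same law of the data. Then there is one function $W>0$ such that*
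$$
\tilde F_0=WF_0,\qquad \tilde F_1=WF_1 .
$$
*Hence $dF_1/d(F_0+F_1)$ and the truth of $H_0$ are identified.*

*Suppose also that $F_0$ and $F_1$ are mutually absolutely continuous. Then both are identified if $F_0(\gamma=1)=0$. They are not identified if $\{\gamma=1\}$ contains three disjoint sets of positive probability.*

We make three remarks. First, the theorem needs no smoothness, completeness or parametric condition. Second, for a binary outcome the density ratio determines the difference of the two success probabilities. A risk difference in a trial with differential attrition is therefore always identified under (2). Third, the theorem also holds for a stable contrast on the complementary log-log scale, that is, when $1-\pi_{1k}=(1-\pi_{0k})^{\gamma}$. That version is preserved when consecutive attempts are merged.

### 2.3. Proposed empirical likelihood ratio test

Fix $B\ge6$. Let $\mathcal V_B$ be the set of functions $\mathbb R\to[1/B,B]$ with total variation at most $B$, and let $\Theta_B=\mathcal V_B^4$. For a finite signed measure $\nu$ and a finite measure $\mu$, put
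$$
\|\nu\|=\sup_J|\nu(J)|,\qquad \|\nu\|_\mu=\sup_J\frac{|\nu(J)|}{\{\mu(J)+n^{-1/2}\}^{1/4}},
$$
where $J$ ranges over all intervals, including points. Thus $\|F_0-F_1\|$ lies between the Kolmogorov distance and twice that distance.

Every response mechanism satisfies
$$
\omega_{ik}\rho_{ik}=S_{ik},\qquad (1+\omega_{ik})\rho_{ik}=S_{i,k-1}. \tag{4}
$$
The following measures, for $k=2,3$, therefore vanish at the true $\vartheta$:
$$
\begin{aligned}
\nu_{0k}(\vartheta,G)&=\omega_{0,k-1}G_{0,k-1}-(1+\omega_{0k})G_{0k},\\
\nu_{1k}(\vartheta,G)&=\omega_{0,k-1}G_{1,k-1}-(\gamma+\omega_{0k})G_{1k}.
\end{aligned} \tag{5}
$$
Split each sample in half. Let $\hat G_{ik}$ be the empirical version of $G_{ik}$ from the first half, let $\hat\mu=\sum_{i,k}\hat G_{ik}$, and take any measurable choice of
$$
\hat\vartheta\in\arg\min_{\vartheta\in\Theta_B}\ \max_{i,k}\|\nu_{ik}(\vartheta,\hat G)\|_{\hat\mu}. \tag{6}
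$$

Next, for any $\vartheta$, define the functions
$$
s=\frac1\gamma-\frac1{(1+\omega_{01})(\gamma+\omega_{01})},
$$
$$
b_1=-\omega_{02}\{S_{01}+s(1+\omega_{02})\},\qquad b_3=-s\,\omega_{02}\omega_{03},\qquad b_2=-b_1-b_3 .
$$
With $a_{ik}=b_kP_{ik}$, define the weights
$$
\lambda_i(y,d)=\sum_{k=1}^3a_{ik}(y)\{I(d\le k)+\omega_{ik}(y)I(d=k)\}. \tag{7}
$$
Let $\hat\lambda_i$ be (7) evaluated at $\hat\vartheta$. For the $n_i'$ units in the second half of sample $i$, set $Z_{ij}=\boldsymbol Q(Y_{ij})\hat\lambda_i(Y_{ij},D_{ij})$. This is zero for nonrespondents. The ELR statistic is
$$
R_N=-2\max\Big\{\sum_{i,j}\log(n_i'p_{ij}):\ p_{ij}\ge0,\ \sum_jp_{ij}=1,\ \sum_jp_{0j}Z_{0j}=\sum_jp_{1j}Z_{1j}\Big\}.
$$

**Theorem 2.** *Let $\vartheta\in\Theta_B$, and let $F$ be any distribution for which $\int\boldsymbol Q\boldsymbol Q^\top dF$ is nonsingular. Let $n\to\infty$, with $N_0/N_1$ converging to a positive finite limit.*

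*(a) If $F_0=F_1=F$, then $R_N\stackrel d\to\chi^2_{q+1}$.*

*(b) If $F_0=F$ and (3) holds with $n^{1/2}\boldsymbol\theta\to\boldsymbol\tau$, then for every $x$,*
$$
\liminf\Pr(R_N>x)\ge\Pr\{\chi^2_{q+1}(\kappa|\boldsymbol\tau|^2)>x\},
$$
*where the noncentrality constant $\kappa>0$ does not depend on $\boldsymbol\tau$.*

We make three remarks. First, the theorem has no condition on the set $\{\gamma=1\}$. The limit is the same whether the mechanisms differ, cross or coincide, although $\hat\vartheta$ need not be consistent. Second, there is one more degree of freedom than in [1], because the total weights of the two samples are also compared. Third, the convergence holds for each fixed $(F,\vartheta)$, and we do not claim that it is uniform. Uniform guarantees come from the next test.

### 2.4. A finite-sample test and its optimality

Here $\hat G_{ik}$ is computed from the whole sample. Given a tolerance $\Lambda\ge0$ for departures from the model, define
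$$
T_N=\inf_{\tilde F,\ \tilde\vartheta\in\Theta_B}\ \max_{i,k}\ N_i^{1/2}\big(\|\hat G_{ik}-\tilde\rho_{ik}\tilde F\|-3\Lambda\big),\qquad t_\alpha=\{2\log(4/\alpha)\}^{1/2},
$$
where $\tilde F$ ranges over all distributions. Increasing homeomorphisms of the outcome leave $T_N$ unchanged, so it is a rank statistic.

**Theorem 3.** *Suppose that the true $\pi_{ik}$ are uniformly within $\Lambda$ of those of some $\vartheta\in\Theta_B$. There is a constant $K$, depending only on $B$, such that the following hold for all $N_0,N_1$, all $F_0,F_1$ and all $\alpha,\alpha'\in(0,1)$.*

*(a) If $F_0=F_1$, then $\Pr(T_N>t_\alpha)\le\alpha$.*

*(b) If $\|F_0-F_1\|\ge K\{(t_\alpha+t_{\alpha'})n^{-1/2}+\Lambda\}$, then $\Pr(T_N>t_\alpha)\ge1-\alpha'$.*

Thus homogeneity is testable at the complete-data rate, uniformly over a class in which neither distribution can be estimated consistently. Weak identification does not amplify a violation $\Lambda$ of the model. The next theorem shows that the rate cannot be improved and that neither the third attempt nor the restriction on variation can be dropped.

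**Theorem 4.** *Let $\Lambda=0$.*

*(a) If $\alpha+\alpha'<1$, there is $\kappa>0$ such that every level-$\alpha$ test has power below $1-\alpha'$ at some alternative with $\vartheta\in\Theta_B$ and $\|F_0-F_1\|\ge\kappa n^{-1/2}$.*

*(b) If only two attempts are observed, some null and some alternative with $\|F_0-F_1\|=7/90$, both with mechanisms in $\Theta_B$, generate the same law of the data.*

*(c) If the bound on total variation is removed from $\Theta_B$, there is a fixed alternative, with $\pi_{ik}\equiv1/2$, at which every level-$\alpha$ test has power at most $\alpha$ for all sample sizes.*

Part (c) is in the spirit of the hardness of conditional independence testing [18].

## 3. Computational Algorithm

The measures in (5) are affine in $\vartheta$. The criterion in (6) depends only on the values of $\vartheta$ at the respondents' outcomes, and only $O\{(N_0+N_1)^2\}$ intervals need to be checked. The constraints defining $\Theta_B$ are polyhedral in these values. Hence (6) is a linear programme of polynomial size.

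**Algorithm 1.**

1. Solve (6) on the first half of each sample. Extend the solution to $\mathbb R$ by step functions, which preserves its range and variation.
2. Evaluate (7) and $Z_{ij}$ on the second halves.
3. Compute $R_N$, which is a convex optimisation problem, and compare it with a $\chi^2_{q+1}$ quantile.

Step 1 also provides the inverse probability weighted measures $\hat F_i=(1+\hat\omega_{i1})\hat G_{i1}$. These may be inconsistent, but they have the same bias.

**Proposition 1.** *Uniformly over $\vartheta\in\Theta_B$ and all $F_0,F_1$,*
$$
\|\hat F_i-WF_i\|=O_p(n^{-1/2}),\qquad i=0,1,
$$
*for a single random function $W\in\mathcal V_K$, where $K$ depends only on $B$.*

*Suppose further that (3) holds, that $|\boldsymbol\theta|\le B$, and that the eigenvalues of $\int\boldsymbol Q\boldsymbol Q^\top dF_0$ are at least $1/B$. Let $\hat{\boldsymbol\theta}$ minimise $\|\hat F_1-\exp(\boldsymbol t^\top\boldsymbol Q)\hat F_0\|$ over $|\boldsymbol t|\le B$. Then, again uniformly,*
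$$
|\hat{\boldsymbol\theta}-\boldsymbol\theta|=O_p(n^{-1/2}),\qquad \|(\gamma-1)(\hat F_i-F_i)\|=O_p(n^{-1/2}).
$$

The situation resembles a case-control study, where a selection bias shared by both groups leaves the density ratio intact. Here the biases of the two samples are initially different, and the linear programme makes them equal.

## 4. Population-Specific Intercepts

Model (1) lets each population have its own attempt intercepts. To cover this, take $m=4$ and assume
$$
\omega_{0k}(y)/\omega_{1k}(y)=c_k\gamma(y),\qquad k=1,\ldots,4,\quad c_1=1, \tag{8}
$$
with unknown constants $c_k>0$. Model (8) contains (1), with any basis functions. It also contains the nonparametric model $\operatorname{logit}\pi_{ik}=\alpha_{ik}+\Gamma_i(y)$. It excludes only a three-way interaction of population, attempt and outcome.

Write $P_i=(P_{i1},\ldots,P_{i4})^\top$, let $\mathbf 1$ be the vector of ones, and let $\circ$ denote the entrywise product. For $C\in(0,\infty)^4$ with $C_1=1$, define
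$$
d(y;C)=\det[\mathbf 1,\ P_0(y),\ C,\ C\circ P_1(y)].
$$
We use two rank conditions.

**R1.** For each compact set of such $C$, there is $\kappa>0$ with $\int d(y;C)^2dF_0(y)\ge\kappa|C-\mathbf 1|^2$ on that set.

**R2.** The matrix $[\mathbf 1,P_0(y),P_1(y)]$ has rank three for $F_0$-almost every $y$. We say that R2 holds *uniformly* if its smallest singular value is essentially bounded away from zero.

Let $\Theta_B^+$ consist of the mechanisms (8) with $\omega_{0k},\gamma\in\mathcal V_B$ and $c_k\in[1/B,B]$. Let $T_N^+$ be $T_N$ with $m=4$, $\Lambda=0$ and $\Theta_B^+$ in place of $\Theta_B$.

**Theorem 5.** *Assume (8), with $F_0$ and $F_1$ mutually absolutely continuous.*

*(a) Under R1, the $c_k$ are identified. Under R1 and R2, so are $F_0$ and $F_1$.*

*(b) The test that rejects when $T_N^+>t_\alpha$ has level $\alpha$ over $\Theta_B^+$ for all sample sizes. Suppose that the mechanism lies in $\Theta_B^+$, that $dF_1/dF_0\in\mathcal V_B$, and that one of the following holds:*

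- *(i) the two populations have the same mechanism;*
- *(ii) R1 holds and all $c_k=1$;*
- *(iii) R1 holds and R2 holds uniformly.*

*Then the power is at least $1-\alpha'$ whenever $\|F_0-F_1\|\ge K(t_\alpha+t_{\alpha'})n^{-1/2}$. Here $K$ depends only on $B$ and the constants in R1 and R2.*

*(c) R1 and R2 hold in model (1) if $r(Y)$ has a continuous distribution, $\beta_0\beta_1\ne0$ and $|\beta_0|\ne|\beta_1|$. If $r$ is also bounded, then, given the other parameters, R2 holds uniformly for all but at most two values of $\alpha_{14}$.*

In [1], unequal slopes are a nuisance, and the income data analysed there give strong evidence of them. By Theorem 5, unequal slopes are a source of identification. At the parameter values in (c), four attempts determine both distributions and both response mechanisms within the much larger model (8). Stableness of resistance is then a checkable property of the data rather than an identifying assumption.

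## 5. Concluding Remarks

Two populations can be compared from callback data without stableness of resistance. Under a stable contrast, three attempts identify the density ratio and permit root-$n$ tests, including at mechanisms where the separate distributions cannot be recovered. Four attempts allow population-specific intercepts under rank conditions.

There is a cost in precision. When all $\pi_{ik}=1/2$, the weights (7) at the three attempts are $-3$, $16$ and $-12$, so the ELR test is meant for large surveys. We have not carried out a numerical study. The statistics $T_N$ and $T_N^+$ are conservative and involve nonconvex minimisation. A Wilks theorem under (8) and a data-driven choice of $B$ remain open.

## Supplementary Material

### S1. Preliminaries

Write $\|h\|_V=\sup|h|+\mathrm{TV}(h)$. Constants $K<\infty$ and $\kappa>0$ may change from line to line. Unless stated otherwise, they depend only on $B$ and, where it appears, on $\boldsymbol Q$. Call $h$ *tame* if $\|h\|_V\le K$. Sums, products and maxima of tame functions are tame, as are reciprocals of tame functions bounded away from zero.

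Decompose $h$ into a constant and two monotone parts, and write each monotone part as an integral of indicators of half-lines. This gives $|(h\nu)(J)|\le\|h\|_V\sup_{J'\subset J}|\nu(J')|$ for intervals $J,J'$. Hence
$$
\|h\nu\|\le\|h\|_V\|\nu\|,\qquad \|h\nu\|_\mu\le\|h\|_V\|\nu\|_\mu. \tag{S1}
$$

Given two mechanisms, one marked with tildes, define
$$
u_{ik}=\tilde\omega_{ik}\rho_{ik}-S_{ik}=(\tilde\omega_{ik}-\omega_{ik})\rho_{ik},\qquad u_i=u_{i1},\qquad \xi_{ik}=u_{i,k-1}-u_{ik}\quad(k\ge2).
$$
By (4), $1+u_i=\rho_{i1}/\tilde\rho_{i1}$, and for $G_{ik}=\rho_{ik}F_i$,
$$
\tilde\omega_{i,k-1}G_{i,k-1}-(1+\tilde\omega_{ik})G_{ik}=\xi_{ik}F_i,\qquad (1+\tilde\omega_{i1})G_{i1}=(1+u_i)F_i. \tag{S2}
$$
In particular, under (2), $\nu_{0k}(\tilde\vartheta,G)=\xi_{0k}F_0$ and $\nu_{1k}(\tilde\vartheta,G)=\tilde\gamma\xi_{1k}F_1$.

If $G$ is replaced by $\tilde G_{ik}=\tilde\rho_{ik}\tilde F_i$, the left sides of (S2) become $0$ and $\tilde F_i$. So for mechanisms in $\Theta_B$ or $\Theta_B^+$, the bound $\max_{i,k}\|G_{ik}-\tilde G_{ik}\|\le\epsilon$ implies
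$$
\|\xi_{ik}F_i\|\le K\epsilon,\qquad \|(1+u_i)F_i-\tilde F_i\|\le K\epsilon. \tag{S3}
$$
Finally, $\tilde\omega_{ik}/\omega_{ik}=1+u_{ik}P_{ik}$. If both mechanisms satisfy (8), put $g=\tilde\gamma/\gamma$ and $C_k=\tilde c_k/c_k$. Then
$$
1+u_{0k}P_{0k}=gC_k(1+u_{1k}P_{1k}). \tag{S4}
$$
Under (2), this holds with $C_k=1$.

### S2. Two lemmas

Write $\phi\equiv\psi$ if $\phi-\psi=\sum_{i,k}h_{ik}\xi_{ik}$ with tame $h_{ik}$.

**Lemma 1.** *Let $\vartheta,\tilde\vartheta\in\Theta_B$.*

*(i) We have $g\equiv1$, $(\gamma-1)u_i\equiv0$ and $u_0\equiv u_1$.*

*(ii) We have $\sum_ka_{ik}=1$. Moreover,*
$$
\sum_k\tilde a_{0k}u_{0k}-\sum_k\tilde a_{1k}u_{1k}=\sum_{i,k}h_{ik}\xi_{ik}
$$
*for tame $h_{ik}$ satisfying $|h_{ik}(y)|\le K|\tilde\vartheta(y)-\vartheta(y)|$.*

*Proof.* Since $u_{ik}\equiv u_i$, (S4) gives
$$
1-g+u_0P_{0k}-gu_1P_{1k}\equiv0,\qquad k=1,2,3. \tag{S5}
$$
Define the difference operator $(\nabla X)_k=\omega_{0,k+1}(X_{k+1}-X_k)$. Because $P_{i,k+1}=P_{ik}(1+1/\omega_{i,k+1})$, model (2) gives
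$$
\nabla\mathbf 1=0,\qquad \nabla P_0=P_0,\qquad \nabla P_1=\gamma P_1 .
$$
Applying $\nabla$ once and twice to (S5), at $k=1$, we obtain
$$
u_0P_{01}-\gamma gu_1P_{11}\equiv0,\qquad u_0P_{01}-\gamma^2gu_1P_{11}\equiv0 .
$$
Their difference gives $(\gamma-1)u_1\equiv0$. Subtracting the first of them from (S5) at $k=1$ then gives $g\equiv1$. Hence
$$
u_0P_{01}\equiv u_1P_{11}=u_1P_{01}+(\gamma-1)u_1/\omega_{01}\equiv u_1P_{01},
$$
which proves (i). We have divided only by positive quantities, and never by $\gamma-1$.

For (ii), the definition of $b_k$ says that
$$
\sum_kb_kX_k=(S_{01}+s)(\nabla X)_1-s(\nabla^2X)_1 .
$$
Thus $\sum_kb_k=0$ and $\sum_ka_{0k}=S_{01}P_{01}=1$. Direct calculation gives $\gamma\{S_{01}-s(\gamma-1)\}=\omega_{01}/(\gamma+\omega_{01})=S_{11}$, so also $\sum_ka_{1k}=1$.

Multiplying (S4) by $b_k$ and summing gives $\sum_ka_{0k}u_{0k}=g\sum_ka_{1k}u_{1k}$. The expression in (ii) therefore equals
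$$
\sum_k(\tilde a_{0k}-a_{0k})(u_{0k}-u_0)-\sum_k(\tilde a_{1k}-a_{1k})(u_{1k}-u_1)+(g-1)\sum_ka_{1k}u_{1k}.
$$
Here $u_{ik}-u_i\equiv0$ and $g-1\equiv0$. The factors $\tilde a_{ik}-a_{ik}$ and $u_{1k}$ are tame and bounded pointwise by $K|\tilde\vartheta-\vartheta|$. ∎

**Lemma 2.** *For $\vartheta,\tilde\vartheta\in\Theta_B$ there is a tame function $W\ge\kappa$ such that, for all $F_0,F_1$,*
$$
\|(1+u_i)F_i-WF_i\|\le K\max_k\|\xi_{ik}F_i\|,\qquad i=0,1 .
$$

*Proof.* By Lemma 1, $u_0-u_1=\zeta_0-\zeta_1$, where $\zeta_i$ is a tame combination of $\xi_{i2}$ and $\xi_{i3}$ only. Choose $\kappa$ with $1+u_i\ge2\kappa$, and put
$$
W'=1+u_0-\zeta_0=1+u_1-\zeta_1,\qquad W=\max(W',\kappa).
$$
Wherever $W\ne W'$, both $\zeta_0$ and $\zeta_1$ exceed $\kappa$. So $W-W'=\zeta_i(W-W')/\max(\zeta_i,\kappa)$ for each $i$. Thus $1+u_i-W$ is a tame multiple of $\zeta_i$, and (S1) completes the proof. ∎

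### S3. Proof of Theorem 1

By (S2), equality of the laws gives $\xi_{ik}F_i=0$ and $\tilde F_i=(1+u_i)F_i$. Let $f_i=dF_i/d(F_0+F_1)$. Almost everywhere on $\{f_0f_1>0\}$, all the $\xi_{ik}$ vanish. The algebra in Lemma 1(i) is pointwise and needs no regularity, so there $u_0=u_1$ and $(\gamma-1)u_0=0$. Take $W=1+u_0$ on $\{f_0>0\}$ and $W=1+u_1$ elsewhere. This proves all the identification claims.

For the converse, shrink the three sets so that $S_{03}$ is bounded away from zero on them. Some nonzero linear combination $u$ of their indicators satisfies $\int u\,dF_0=\int u\,dF_1=0$. Scale it so that $u>-S_{03}$, and put
$$
\tilde F_i=(1+u)F_i,\qquad \tilde\pi_{ik}=\rho_{ik}/(S_{i,k-1}+u).
$$
Then $(1+u)\tilde\rho_{ik}=\rho_{ik}$, so the law of the data is unchanged. Where $u\ne0$, the two new mechanisms coincide, so (2) holds. ∎

For the complementary log-log version, equality of the laws gives $\tilde S_{ik}=(S_{ik}+u_i)/(1+u_i)$. Hence, almost everywhere on $\{f_0f_1>0\}$,
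$$
\frac{x^\gamma+u_1}{1+u_1}=\Big(\frac{x+u_0}{1+u_0}\Big)^{\tilde\gamma}
$$
at the four points $x=S_{00},\ldots,S_{03}$. By Rolle's theorem, the derivatives in $x$ agree at three points. Taking logarithms and applying Rolle's theorem again gives $(\gamma-1)(x+u_0)=(\tilde\gamma-1)x$ at two points. So $\tilde\gamma=\gamma$ and $(\gamma-1)u_0=0$, and the display then yields $u_0=u_1$. The rest of the proof is unchanged.

### S4. Proofs of Theorem 3 and Proposition 1

Encode each unit by a real variable $X$, equal to $D+\Phi(Y)$ for respondents and to $m+1$ otherwise, where $\Phi$ is the normal distribution function. Every $G_{ik}(J)$ is the probability that $X$ lies in an interval. For an empirical distribution function based on $M$ observations, the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [19] bounds the probability of a uniform error above $x$ by $2e^{-2Mx^2}$. Hence
$$
\Pr\Big(\max_{i,k}N_i^{1/2}\|\hat G_{ik}-G_{ik}\|>t_\alpha\Big)\le\alpha. \tag{S6}
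$$

*Proof of Theorem 3.* Let $G'$ be generated by $(F_0,F_1,\vartheta)$. Then $\|G_{ik}-G'_{ik}\|\le3\Lambda$, and (a) follows from (S6).

For (b), suppose that $T_N\le t_\alpha$ and that the event in (S6), with $\alpha'$ in place of $\alpha$, does not occur. Then some null $(\tilde F,\tilde\vartheta)$ satisfies
$$
\max_{i,k}\|G'_{ik}-\tilde\rho_{ik}\tilde F\|\le\epsilon:=(2t_\alpha+t_{\alpha'})n^{-1/2}+6\Lambda .
$$
By (S3) and Lemma 2, $\|WF_i-\tilde F\|\le K\epsilon$ for both $i$. Since $1/W$ is tame, (S1) gives $\|F_0-F_1\|\le K\epsilon$. This contradicts the hypothesis of (b) when its constant is large enough. ∎

*Proof of Proposition 1.* Put $\mu=\sum_{i,k}G_{ik}$. We first show that, uniformly over all laws,
$$
\|\hat G_{ik}-G_{ik}\|_\mu=O_p(n^{-1/2}). \tag{S7}
$$
By the quantile transformation of $X$, $(\hat G_{ik}-G_{ik})(J)$ has the form $\hat U(I)-|I|$. Here $\hat U$ is the empirical measure of $M\ge\lfloor n/2\rfloor$ uniform variables, and $I$ is an interval of length at most $\mu(J)$. For a dyadic $I$ of length $2^{-j}\ge1/M$ and $x\ge1$, Bernstein's inequality gives
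$$
\Pr\big(|\hat U(I)-|I||>xM^{-1/2}2^{-j/4}\big)\le2\exp(-\kappa x2^{j/4}).
$$
The sum of these bounds over all dyadic intervals tends to zero as $x\to\infty$. A general interval consists of at most two dyadic intervals of each length, together with two end pieces that each lie in a shortest dyadic interval. Outside the exceptional event, therefore, $|\hat U(I)-|I||\le KxM^{-1/2}(|I|+1/M)^{1/4}$ for every interval $I$. This proves (S7).

Since $\|\hat\mu-\mu\|=O_p(n^{-1/2})$, the norms $\|\cdot\|_\mu$ and $\|\cdot\|_{\hat\mu}$ agree up to $O_p(1)$ factors. By (S1) and (S7), the criterion in (6) is $O_p(n^{-1/2})$ at the true $\vartheta$, and hence at $\hat\vartheta$. Applying (S1) and (S7) again,
$$
\max_{i,k}\|\nu_{ik}(\hat\vartheta,G)\|_\mu=O_p(n^{-1/2}). \tag{S8}
$$
As $\|\cdot\|\le K\|\cdot\|_\mu$, (S2) and Lemma 2 with $\tilde\vartheta=\hat\vartheta$ prove the first claim.

Under (3), the first claim shows that the criterion defining $\hat{\boldsymbol\theta}$ is $O_p(n^{-1/2})$ at $\boldsymbol\theta$, and hence at $\hat{\boldsymbol\theta}$. Therefore
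$$
\big\|(e^{\hat{\boldsymbol\theta}^\top\boldsymbol Q}-e^{\boldsymbol\theta^\top\boldsymbol Q})WF_0\big\|=O_p(n^{-1/2}).
$$
Multiply this measure by $(\hat{\boldsymbol\theta}-\boldsymbol\theta)^\top\boldsymbol Q/W$ and evaluate it on $\mathbb R$. The result is at least $\kappa|\hat{\boldsymbol\theta}-\boldsymbol\theta|^2$, and by (S1) it is at most $|\hat{\boldsymbol\theta}-\boldsymbol\theta|\,O_p(n^{-1/2})$. This gives the rate for $\hat{\boldsymbol\theta}$.

Finally, the density ratio and its reciprocal are tame, so $\|\xi_{ik}F_l\|=O_p(n^{-1/2})$ for all $i,k,l$. The last claim follows from $(\gamma-1)u_i\equiv0$ and $\|\hat F_i-(1+u_i)F_i\|=O_p(n^{-1/2})$. ∎

### S5. Proof of Theorem 2

Constants may now also depend on $F$, $\vartheta$ and the limit of $N_0/N_1$. Let $G$ and $\mu$ refer to the null $(F,F,\vartheta)$. Let $L_n=dF_1/dF$, which equals one in case (a). In case (b), the second moment of the full-data likelihood ratio is $\{1+O(1/n)\}^{N_1}=O(1)$. The alternatives are thus contiguous to the null, and (S8) holds in both cases.

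*Step 1: approximation by an equivalent mechanism.* Let
$$
\Theta^*=\{\vartheta^*\in\Theta_B:\nu_{ik}(\vartheta^*,G)=0\text{ for all }i,k\}.
$$
By Helly's theorem, every sequence in $\Theta_B$ has a subsequence converging pointwise to an element of $\Theta_B$. If the measures (5) tend to zero along the sequence, dominated convergence shows that the limit lies in $\Theta^*$. Hence (S8) provides a random $\vartheta^*\in\Theta^*$ with
$$
\int|\hat\vartheta-\vartheta^*|\,dF=o_p(1). \tag{S9}
$$
For the pair $(\vartheta,\vartheta^*)$, all the $\xi_{ik}$ vanish $F$-almost everywhere. Lemma 1 shows that $\rho_{01}/\rho^*_{01}=\rho_{11}/\rho^*_{11}$ almost everywhere; call this ratio $W^*$. It lies between $\kappa$ and $K$. Both $\rho_{ik}$ and $\rho^*_{ik}$ satisfy the recursion $\omega^*_{i,k-1}X_{k-1}=(1+\omega^*_{ik})X_k$. Consequently,
$$
G_{ik}=\rho^*_{ik}\,W^*F\qquad\text{for all }i,k .
$$
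We may therefore expand around $\vartheta^*$, with the common finite measure $W^*F$ in place of $F$.

*Step 2: the bias is negligible.* Let $\hat W_i=\sum_k\hat\lambda_i(\cdot,k)\rho_{ik}$, and define $u^*_{ik}$ and $\xi^*_{ik}$ from the pair $(\vartheta^*,\hat\vartheta)$. By (7) and Step 1,
$$
\hat W_i=W^*\Big(1+\sum_k\hat a_{ik}u^*_{ik}\Big)\quad F\text{-almost everywhere}.
$$
So (S9) gives $\int|\hat W_i-W^*|\,dF=o_p(1)$. By Lemma 1(ii) and (S2), each component of $\int\boldsymbol Q(\hat W_0-\hat W_1)\,dF$ is a sum of four terms $\int\phi\,d\nu$. In each term, $\nu=\nu_{ik}(\hat\vartheta,G)$, the function $\phi$ is tame, and $\int|\phi|\,d\mu=o_p(1)$.

Fix $\eta>0$. Partition $\mathbb R$ into finitely many intervals, each of which is a single point or has $\mu$-measure at most $\eta$. Cells of $\mu$-measure zero contribute nothing, because $\nu\ll\mu$. On each other cell, write $\phi$ as its $\mu$-average plus a remainder. The remainder vanishes on single points. On the other cells, its $V$-norm is at most twice the variation of $\phi$ on that cell. Hence
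$$
\Big|\int\phi\,d\nu\Big|\le\|\nu\|_\mu\Big\{K(\eta+n^{-1/2})^{1/4}+K_\eta\int|\phi|\,d\mu\Big\},
$$
where $K_\eta$ depends only on $\mu$ and the partition. Use (S8), let $n\to\infty$, and then let $\eta\to0$. This gives
$$
\int\boldsymbol Q(\hat W_0-\hat W_1)\,dF=o_p(n^{-1/2}).
$$

Condition on the first halves, and let $\delta_n=E(Z_{1j})-E(Z_{0j})$. With $\boldsymbol\tau=0$ in case (a),
$$
n^{1/2}\delta_n=n^{1/2}\int\boldsymbol Q\hat W_1(L_n-1)\,dF+o_p(1)=\Big(\int\boldsymbol Q\boldsymbol Q^\top W^*dF\Big)\boldsymbol\tau+o_p(1). \tag{S10}
$$

*Step 3: the likelihood ratio.* The $Z_{ij}$ are bounded and conditionally independent. They vanish for nonrespondents, who have probability at least $\kappa$. The Cauchy–Schwarz and Jensen inequalities therefore give, for any vector $v$,
$$
\operatorname{var}(v^\top Z_{ij})\ge\kappa E(v^\top Z_{ij})^2\ge\kappa\int(v^\top\boldsymbol Q)^2\hat W_i^2\,dF_i .
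$$
So the conditional covariance matrices $\Sigma_i$ are bounded and, with probability tending to one, bounded away from singularity.

For such triangular arrays, the one-sample statistic $\ell_i(z)$, minus twice the log empirical likelihood ratio for the mean $z$, is convex. It equals $n_i'(z-\bar Z_i)^\top\Sigma_i^{-1}(z-\bar Z_i)+o_p(1)$ uniformly for $z$ within $O(n^{-1/2})$ of the true mean [17, Chapters 4 and 11]. Since $R_N=\min_z\{\ell_0(z)+\ell_1(z)\}$ and $\delta_n=O_p(n^{-1/2})$,
$$
R_N=(\bar Z_1-\bar Z_0)^\top(\Sigma_0/n_0'+\Sigma_1/n_1')^{-1}(\bar Z_1-\bar Z_0)+o_p(1).
$$
By the Lindeberg theorem, applied along subsequences, the conditional law of $R_N$ is asymptotically noncentral $\chi^2_{q+1}$ with noncentrality $\delta_n^\top(\Sigma_0/n_0'+\Sigma_1/n_1')^{-1}\delta_n$. By (S10), this is $o_p(1)$ in case (a) and at least $\kappa|\boldsymbol\tau|^2+o_p(1)$ in case (b). Averaging over the first halves completes the proof. ∎

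### S6. Proof of Theorem 4

(a) Take $\pi_{ik}\equiv1/2$ and Bernoulli$(1/2)$ outcomes. Under the alternative, change the success probability in the smaller sample to $1/2+\kappa n^{-1/2}$. The total Kullback–Leibler divergence is at most $4\kappa^2$, and Pinsker's inequality gives the result for small $\kappa$.

(b) Let the outcome take three values. Under the null, both populations have masses $(18,18,54)/90$. Under the alternative, $\tilde F_0$ has masses $(27,20,43)/90$ and $\tilde F_1$ has masses $(20,27,43)/90$. The pairs $(\omega_{i1},\omega_{i2})$ are as follows.

| Outcome | Null, $i=0$ | Null, $i=1$ | Alternative, $i=0$ | Alternative, $i=1$ |
|---|---|---|---|---|
| 1 | $(1,1)$ | $(1/2,1/2)$ | $(2,3)$ | $(2/3,1)$ |
| 2 | $(1/2,1/2)$ | $(1,1)$ | $(2/3,1)$ | $(2,3)$ |
| 3 | $(1,1)$ | $(1,1)$ | $(16/27,5/27)$ | $(16/27,5/27)$ |

Both specifications have a stable contrast and extend to elements of $\Theta_6$. In both, the masses of $(G_{01},G_{02})$ at the three outcomes are $(1/10,1/20)$, $(2/15,2/45)$ and $(3/10,3/20)$. Those of $(G_{11},G_{12})$ are the same, with the first two outcomes exchanged.

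(c) Let $\mathcal R\subset\mathbb R^6$ be the set of vectors $(\rho_0,\rho_1)$, where $\rho_i=(\rho_{i1},\rho_{i2},\rho_{i3})$, generated by constant $\vartheta\in(1/B,B)^4$. Let $\rho^\circ=(1/2,1/4,1/8)$. We claim that $(\rho^\circ,\rho^\circ)$ is interior to the convex hull of $\mathcal R$.

If not, some nonzero linear form $l_0^\top\rho_0+l_1^\top\rho_1$ attains its maximum over $\mathcal R$ at this point. When $\gamma=1$, the vector $\rho_0=\rho_1$ ranges over an open set, so $l_0=-l_1$. The maximum is then zero and is attained at every point with $\gamma=1$. Differentiating in $\log\gamma$ at these points gives
$$
\sum_kl_{1k}\rho_{0k}(1-\pi_{01}-\cdots-\pi_{0k})=0
$$
on an open set of $(\pi_{01},\pi_{02},\pi_{03})$. The coefficients of $\pi_{03}^2$, $\pi_{02}^2$ and $\pi_{01}^2$, taken in turn, force $l_1=0$. This is a contradiction.

Hence, for some $\delta>0$, both points $(\rho^\circ,(1\pm\delta)\rho^\circ)$ are finite convex combinations of points of $\mathcal R$. As the alternative, take $\pi_{ik}\equiv1/2$, let $F_0$ be uniform on $[0,1]$, and let $F_1$ have density $1+\delta$ on the left half and $1-\delta$ on the right half.

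To construct nulls, let both populations be uniform, and divide $[0,1]$ into $2M$ equal cells. In each cell, place the mechanisms of the relevant convex combination on subintervals whose lengths are proportional to the convex weights. Then rotate the cells cyclically by independent uniform amounts.

For every choice of rotations, the joint law of the callback indicators and the respondents' cells is that of the alternative. Given these, suppose that the respondents occupy distinct cells. After averaging over the rotations, their positions within the cells are independent and uniform, as under the alternative. The total variation distance between the null mixture and the alternative is thus at most the probability that two respondents share a cell. This tends to zero as $M\to\infty$. ∎

### S7. Proof of Theorem 5

For any competing mechanism satisfying (8), put
$$
e=\mathbf 1+u_0P_0-gC\circ(\mathbf 1+u_1P_1).
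$$
By (S4), the components of $e$ are linear combinations of the $\xi_{ik}$. Column operations give
$$
d(\cdot\,;C)=\det[e,\ P_0,\ C,\ C\circ P_1]. \tag{S11}
$$

(a) If the two laws agree, then $e=0$ almost everywhere. By (S11) and R1, $C=\mathbf 1$. Then R2 gives $g=1$ and $u_0=u_1=0$, so $\tilde F_i=F_i$.

(b) The level follows from (S6). As in the proof of Theorem 3, it remains to show that $\|F_0-F_1\|\le K\epsilon$ whenever some null law $\tilde G$ satisfies $\max_{i,k}\|G_{ik}-\tilde G_{ik}\|\le\epsilon$.

Call $\phi$ *negligible* if $\|\phi F_0\|\le K\epsilon$. Sums and tame multiples of negligible functions are negligible. By (S3) and the assumption on $dF_1/dF_0$, all the $\xi_{ik}$ are negligible. Also by (S3),
$$
\Big\|F_0-F_1+\frac{u_0-u_1}{1+u_1}F_0\Big\|\le K\epsilon. \tag{S12}
$$
So it is enough to show that $u_0-u_1$ is negligible.

In cases (ii) and (iii), (S11) shows that $d(\cdot\,;C)$ is negligible. It is a polynomial in $C$ with tame coefficients and vanishes at $C=\mathbf 1$, so $\|d\|_V\le K|C-\mathbf 1|$. By R1 and (S1),
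$$
\kappa|C-\mathbf 1|^2\le\int d^2\,dF_0\le K|C-\mathbf 1|\,\epsilon .
$$
Hence $|C-\mathbf 1|\le K\epsilon$, and $1-g+u_0P_{0k}-gu_1P_{1k}$ is negligible for every $k$.

In case (ii), the argument following (S5) shows that $u_0-u_1$ is negligible. In case (iii), let $A=[\mathbf 1,P_0,P_1]$. For small $\kappa$, the matrix $\operatorname{adj}(A^\top A)A^\top/\max\{\det(A^\top A),\kappa\}$ has tame entries and is almost everywhere a left inverse of $A$. Applying it shows that $u_0$ and $u_1$ are both negligible.

In case (i), $P_0=P_1$. Put $v_{ik}=1+u_{ik}P_{0k}=\tilde\omega_{ik}/\omega_{ik}$. By (S4),
$$
v_{02}v_{11}-v_{01}v_{12}=(C_2-1)v_{01}v_{12}.
$$
Up to a negligible function, the left side equals $(u_0-u_1)(P_{02}-P_{01})$. So $u_0-u_1-(C_2-1)h$ is negligible for a tame $h\ge\kappa$. Evaluating the measure in (S12) on $\mathbb R$ gives $|C_2-1|\le K\epsilon$. Hence $u_0-u_1$ is negligible.

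(c) Exchanging the populations and inverting the entries of $C$ only divides $d$ by $\prod_kC_k$. We may therefore assume that $p=\beta_1/\beta_0$ satisfies $0<|p|<1$; the argument below uses only the continuity of the distribution of $r(Y)$. Put $x=e^{\beta_0r}$, $z=e^{\beta_1r}=x^p$ and $A_{ik}=e^{\alpha_{ik}}$.

The entries of $\bar P_0=P_0/P_{01}$ are $\prod_{l=2}^k(1+A_{0l}x)$, which have degree $k-1$ in $x$. Likewise, the entries of $\bar P_1=P_1/P_{11}$ have degree $k-1$ in $z$. Let $\bar d=d/(P_{01}P_{11})$, so that $|\bar d|\le|d|$. Expansion of the determinant gives
$$
\bar d=\sum_{a\ne b}\pm\,C_b(C_l-C_k)\,\bar P_{0a}\bar P_{1b},
$$
where $\{k,l\}$ is the complement of $\{a,b\}$ in $\{1,2,3,4\}$. Since $\bar d$ vanishes at $x=0$ and at $z=0$, it involves only the monomials $x^az^b$ with $1\le a,b\le3$.

For $C$ in a compact set, the coefficient of $x^3z^2$ is $C_2-1$ times a factor bounded away from zero. The coefficient of $x^3z$ is $C_3-1$ times such a factor, plus $O(|C_2-1|)$. Now substitute $z=x^p$. No other monomial has exponent $3+2p$. The only other monomial that can have exponent $3+p$ is $x^2z^3$, when $p=1/2$, and its coefficient is $O(|C_2-1|)$.

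A nonzero exponential sum has finitely many real zeros. Distinct powers of $x$ are therefore linearly independent in $L^2(F_0)$, restricted to a set of positive probability on which $r$ is bounded. In that space,
$$
\|\bar d\|_2\ge\kappa(|C_2-1|+|C_3-1|).
$$
At $C=(1,1,1,C_4)$ we have $\bar d=\pm(C_4-1)\mathcal M$, where
$$
\mathcal M=xz\{A_{02}A_{13}-A_{03}A_{12}+A_{02}A_{12}(A_{13}z-A_{03}x)\}
$$
is the minor formed from the first three rows of $[\mathbf 1,\bar P_0,\bar P_1]$. As a function of $r$, it has at most two real zeros, which proves R2. Since $\bar d$ is Lipschitz in $C$, we also obtain
$$
\|\bar d\|_2\ge\kappa|C_4-1|-K(|C_2-1|+|C_3-1|).
$$
The two lower bounds together give R1.

Finally, the minor formed from the last three rows is a positive multiple of
$$
A_{03}A_{14}-A_{04}A_{13}+A_{03}A_{13}(A_{14}z-A_{04}x),
$$
which is strictly increasing in $A_{14}$. At each zero of $\mathcal M$, it vanishes for at most one value of $\alpha_{14}$. For all other values the rank is three at every real $r$. If $r$ is bounded, compactness gives the uniform form of R2. ∎
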